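\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Rend}{\mathcal{R}_{\mathrm{end}}}
\newcommand{\Rdose}{\mathcal{R}_{\mathrm{dose}}}
\newcommand{\Rpart}{\mathcal{R}_{\mathrm{part}}}
\newcommand{\Rdx}{\mathcal{R}_{\mathrm{dx}}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}

\begin{document}

\title{Instrument-based bounds on full treatment effects\\ without double exclusion}
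\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The local average full treatment effect (LAFTE) compares a complete program with no program for everyone whose enrollment responds to an instrument. Nibbering and Oosterveen (2023) bound it for two-part programs under a double exclusion restriction. We derive its identified set without this restriction, for any number of parts and any integrable outcome. The sharp bounds have a closed form when the only compliance assumption is that the instrument pushes nobody out of full treatment or into no treatment. An exact characterization holds with no monotonicity at all. With $T$ parts, an undetectable failure of double exclusion can make the LAFTE $T$ times smaller than the lower bound that relies on it. Published estimates imply a positive LAFTE in four applications, including one that rejects double exclusion.
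\end{abstract}

\section{Introduction}

This paper derives sharp bounds on the effect of a complete treatment program when a single binary instrumental variable (IV) may shift enrollment in any of its parts. Degrees, training programs, and insurance spells extend over several periods. An offer of a place leads some individuals to take the whole program, but it leads others only to start earlier or to stay longer. Following \citet{no}, we call the latter individuals movers. The average effect of the whole program on all individuals who respond to the offer is the local average full treatment effect (LAFTE).

Theorem 1 of \citet{no} bounds the LAFTE of a program with two parts. Next to monotone treatment response (MTR), monotone treatment selection (MTS), and a positive response, it imposes a double exclusion restriction: whoever responds to the instrument must respond in the first part. This excludes a student who takes up an offer a year late, and a student who would have enrolled anyway but graduates because of a scholarship. The restriction is rejected in one of their four applications, which is left without bounds on the LAFTE. They mention programs with more parts only as a possible extension.

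We remove the double exclusion restriction and allow for any number of parts. We show that the restriction serves only to identify the share of individuals who respond to the instrument. Without it, this complier share lies in an interval, which we determine exactly. The sharp bounds on the LAFTE follow from replacing the first stage in the bounds of Nibbering and Oosterveen by an endpoint of this interval. The main difficulty is that MTR and MTS themselves restrict who can be a complier. We reduce these restrictions to one interval for each enrollment history.

Monotonicity can be weakened too. We obtain closed-form sharp bounds assuming only that the instrument moves nobody out of full treatment or into no treatment. When even this is dropped, the form of the bounds remains valid, and a family of moment inequalities describes the identified set exactly. We also give the complete testable content of double exclusion, and the worst-case error from imposing it when no test can reject it.

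Our assumptions on outcomes are those of \citet{no}, applied to each complier type that the larger model allows. They are versions in means of the assumptions of \citet{manski} and \citet{mp}, as also used by \citet{ffl}. Three other lines of work are closely related.

First, \citet{ft} and \citet{angrist25} study an irreversible treatment over many periods with one instrument. They obtain point identification by restricting effect heterogeneity. Ferman and Tecchio also bound the effect for first-period compliers, and their Remark 6 gives the lower bound of Nibbering and Oosterveen for many periods under a condition that amounts to double exclusion. Without that condition, their parameter differs from the LAFTE. We allow for reversible enrollment and prove sharpness.

Second, \citet{kr} derive the sharp testable implications of a binary instrument with a multivalued treatment, extending \citet{bp} and \citet{kitagawa}. We use their idea of describing type shares by a linear system in which the overlap of two outcome distributions limits the share of non-responders. We add the restrictions that come from MTR and MTS, using the trimming argument of \citet{hm} and \citet{lee}, and solve for the LAFTE.

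Third, \citet{bai} and \citet{skk} develop general methods for effects on latent groups of unknown size. These methods express bounds as solutions to optimization problems, and in principle cover the bounded response case in our Corollary~\ref{cor:bounded}. Our main assumptions restrict means within and across types, and our main bounds are explicit.

Section~\ref{sec:effect} defines the LAFTE and recalls the existing bounds. Section~\ref{sec:model} sets up the model with many parts. Section~\ref{sec:main} contains the identification results, Section~\ref{sec:emp} revisits four applications, and Section~\ref{sec:concl} closes the paper.

\section{The full treatment effect and its existing bounds}\label{sec:effect}

A program has $T\geq2$ parts. The history $D=(D_1,\dots,D_T)$ records enrollment in each part. It takes values in a set $\cD\subseteq\{0,1\}^T$ that contains no treatment $\zero$, full treatment $\one$, and a nonempty set $\cI=\cD\setminus\{\zero,\one\}$ of partial histories. Write $D_\land=\Ind[D=\one]$, $D_\lor=\Ind[D\neq\zero]$, and $|d|=\sum_td_t$. The instrument $Z$ is binary with $0<\Prob[Z=1]<1$, and $\Delta\E[A|Z]=\E[A|Z=1]-\E[A|Z=0]$.

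\subsection{The causal parameter}

Each individual has potential histories $D(0)$ and $D(1)$, and integrable potential outcomes $Y(d)$ with values in a known Borel set $\cY\subseteq\mathbb{R}$. Both $\cY=\mathbb{R}$ and $\cY=\{0,1\}$ are allowed.

\begin{assumption}[Valid instrument]\label{ass:iv}\
\begin{enumerate}
\item (Exclusion) $D=D(Z)$ and $Y=Y(D)$.
\item (Independence) $(D(0),D(1),(Y(d))_{d\in\cD})\perp Z$.
\item (Relevance) $\Delta\E[D_\land|Z]>0$.
\end{enumerate}
\end{assumption}

An individual has type $(a,b)$ if $D(0)=a$ and $D(1)=b$, and $\E[\,\cdot\,|a,b]$ conditions on this type. Individuals with $a=b$ are stayers, and the others form the complier group $C$. Movers are compliers of a type other than $(\zero,\one)$. The complier share and the LAFTE are
\[
\pi=\Prob[C],\qquad \theta=\E[Y(\one)-Y(\zero)|C].
\]
Relevance implies $\pi>0$.

Fix a distribution of $(Z,D,Y)$ that satisfies relevance and has an integrable $Y\in\cY$. A model is a joint distribution of $Z$ and all potential histories and outcomes that generates it. Assumptions are compatible with the data if some model satisfies them. The identified set of a parameter consists of its values in all such models, and bounds are sharp if they describe this set exactly.

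\subsection{The bounds under double exclusion}

\citet{no} take $T=2$ and $D(1)\geq D(0)$ in both parts. Their double exclusion restriction lets $Z$ affect $D_2$ only through $D_1$. Its content for types is that $(00,01)$ and $(10,11)$ are absent, which leaves the complier types $(00,11)$, $(00,10)$, and $(01,11)$. Under the outcome assumptions recalled below, their Theorem 1 states that
\begin{align}\label{eq:old}
\frac{\Delta\E[Y|Z]}{\Delta\E[D_1|Z]}\leq\theta\leq\mu+\frac{\Delta\E[(1-D_\lor)Y|Z]}{\Delta\E[D_1|Z]},
\qquad\text{where }\mu=\frac{\Delta\E[D_\land Y|Z]}{\Delta\E[D_\land|Z]}.
\end{align}

\section{Instrumental variables with many treatment parts}\label{sec:model}

\subsection{Outcomes and permitted moves}

Let the floor $\ell$ and the ceiling $u$ be numbers in the convex hull of $\cY$. They may depend on the distribution of the data.

\begin{assumption}[Complier outcomes]\label{ass:out}\ \\
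For each complier type $(a,b)$ with positive probability,
\begin{enumerate}
\item (MTR) $\E[Y(\one)-Y(b)|a,b]\geq0$ and $\E[Y(a)-Y(\zero)|a,b]\geq0$.
\item (Ceiling) $\E[Y(\one)|a,b]\leq u$ if $b\neq\one$.
\item (Floor) $\E[Y(\zero)|a,b]\geq\ell$ if $a\neq\zero$.
\end{enumerate}
\end{assumption}

The leading case is $\ell=0$ and $u=\mu$. The floor is then a positive response, and Lemma~\ref{lem:valid} shows that the ceiling follows from MTS:
\begin{align}\label{eq:mts}
\E[Y(\one)|a,b]\leq\E[Y(\one)|a',\one]
\end{align}
for all complier types $(a,b)$ and $(a',\one)$ with positive probability and $b\neq\one$. With the three complier types left by double exclusion, MTR, MTS, and the floor $\ell=0$ are exactly the five inequalities assumed for \eqref{eq:old}.

We describe compliance by the moves that the instrument may cause. Table~\ref{tab:moves} lists four choices.

\begin{assumption}[Permitted moves]\label{ass:moves}\ \\
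The type of each complier belongs to a known set $\cR\subseteq\Rend$.
\end{assumption}

\begin{table}[t]
\centering\small
\caption{Sets of permitted moves}\label{tab:moves}
\begin{tabular}{lll}
\toprule\toprule
Set & Restriction & Pairs $(a,b)$ with $a\neq b$ and\\
\midrule
$\Rend$ & endpoint monotonicity & $a\neq\one$, $b\neq\zero$\\
$\Rdose$ & dose monotonicity & $|a|<|b|$\\
$\Rpart$ & monotonicity in each part & $a_t\leq b_t$ for all $t$\\
$\Rdx$ & double exclusion, monotonicity in the first part & $a_1=0$, $b_1=1$\\
\bottomrule\bottomrule
\end{tabular}
\end{table}

We have $\Rpart\subseteq\Rdose\subseteq\Rend$ and $\Rdx\subseteq\Rend$. The bounds in \eqref{eq:old} use $\Rpart\cap\Rdx$. The largest set $\Rend$ allows every move between partial histories. For instance, it includes the type $(01,10)$, who is insured in the first year after winning a lottery and in the second year after losing it.

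\subsection{What IV identifies given the complier share}

Define
\[
\rho=\Delta\E[Y|Z],\qquad \gamma=\gamma(\ell,u)=\Delta\E[(u-Y)D_\land-(Y-\ell)(1-D_\lor)|Z].
\]

\begin{lemma}[Bounds given the complier share]\label{lem:valid}\ \\
Under Assumptions~\ref{ass:iv} and \ref{ass:out},
\begin{align}\label{eq:valid}
\frac{\rho}{\pi}\leq\theta\leq u-\ell-\frac{\gamma}{\pi}.
\end{align}
The lower bound needs neither the ceiling nor the floor. Under Assumption~\ref{ass:iv}, MTS implies the ceiling $u=\mu$.
\end{lemma}
Appendix~\ref{app:valid} contains the proof.

The lemma places no restriction on compliance. In the leading case $\gamma=-\Delta\E[(1-D_\lor)Y|Z]$, so \eqref{eq:valid} is \eqref{eq:old} with $\pi$ in place of $\Delta\E[D_1|Z]$. It remains to find which values of $\pi$ are possible, and whether \eqref{eq:valid} can be improved at those values.

\section{Movers without a double exclusion restriction}\label{sec:main}

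\subsection{Sharp partial identification of the LAFTE}

Let $P^z_d(B)=\Prob[Y\in B,D=d|Z=z]$, with mass $p^z_d$ and first moment $m^z_d=\int y\,dP^z_d$. A stayer at $d$ has the same outcome under both values of the instrument. Stayers must therefore be drawn from the overlap $\omega_d$, the largest measure below both $P^0_d$ and $P^1_d$. Let $w_d$ be its mass, and let $Q_d(v)=\inf\{y:\omega_d((-\infty,y])\geq v\}$ for $0<v<w_d$. The lowest and highest outcome totals of a mass $s$ of stayers are
\[
L_d(s)=\int_0^sQ_d(v)\,dv,\qquad H_d(s)=\int_{w_d-s}^{w_d}Q_d(v)\,dv.
\]
All other individuals at $d$ are compliers. For a partial history $d$, Assumption~\ref{ass:out} requires their mean outcome to be at most $u$ when $Z=1$ and at least $\ell$ when $Z=0$. One and the same group of stayers has to achieve both. The stayer shares for which this is possible are
\begin{align}\label{eq:S}
S_d=\Big\{s\in[0,w_d]:\ &\max\{L_d(s),\,m^1_d-u(p^1_d-s)\}\\
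&\leq\min\{H_d(s),\,m^0_d-\ell(p^0_d-s)\}\Big\},\qquad d\in\cI.\notag
\end{align}
Both sides are continuous in $s$, the maximum is convex, and the minimum is concave. So $S_d$ is empty or a closed interval $[\lo s_d,\hi s_d]$. It contains zero exactly when $m^1_d\leq up^1_d$ and $m^0_d\geq\ell p^0_d$.

Under Assumption~\ref{ass:moves}, the untreated with $Z=1$ and the fully treated with $Z=0$ are all stayers. We therefore set $S_\zero=\{p^1_\zero\}$ and $S_\one=\{p^0_\one\}$, and the data must satisfy
\begin{align}\label{eq:E}
P^1_\zero\leq P^0_\zero\qquad\text{and}\qquad P^0_\one\leq P^1_\one.
\end{align}
Finally, consider shares $x_{ab}\geq0$ that vanish for $(a,b)\notin\cR$ and shares $s_d$ that solve
\begin{align}\label{eq:flow}
s_d+\sum_bx_{db}=p^0_d,\qquad s_d+\sum_ax_{ad}=p^1_d,\qquad s_d\in S_d\qquad\text{for all }d\in\cD.
\end{align}
Let $\Pi$ be the set of values of $\sum_{a,b}x_{ab}$ over all solutions. Since the solutions form a polytope, $\Pi$ is empty or a closed interval $[\lo\pi,\hi\pi]$.

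\begin{theorem}[Identified set LAFTE]\label{thm:main}\ \\
Assumptions~\ref{ass:iv}--\ref{ass:moves} are compatible with the data if and only if \eqref{eq:E} holds and $\Pi\neq\emptyset$. In that case $\lo\pi>0$, and the identified set of $(\pi,\theta)$ consists of all pairs with $\pi\in\Pi$ that satisfy \eqref{eq:valid}. The sharp bounds on the LAFTE are
\begin{align}\label{eq:main}
\min\Big\{\frac{\rho}{\lo\pi},\frac{\rho}{\hi\pi}\Big\}\leq\theta\leq u-\ell-\min\Big\{\frac{\gamma}{\lo\pi},\frac{\gamma}{\hi\pi}\Big\}.
\end{align}
For $u=\mu$, all statements remain true if the ceiling is replaced by MTS.
\end{theorem}
Appendix~\ref{app:main} contains the proof.

If $\rho\geq0$ and $\gamma\geq0$, only the largest complier share $\hi\pi$ matters. In the leading case, $\gamma\geq0$ follows from \eqref{eq:E} whenever the outcome is nonnegative. The theorem also shows that the choice of $\cR$ affects the bounds only through $\Pi$.

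If $\cR\subseteq\Rdx$, every complier responds in the first part, so $\pi=\Delta\E[D_1|Z]$ and the leading case gives \eqref{eq:old}. These bounds thus hold for any $T$, and without monotonicity after the first part. \citet{no} call them sharp because they coincide when there are no movers. Theorem~\ref{thm:main} shows that every value between them is attained, so they cannot be tightened under their own assumptions.

\subsection{The complier share}

Let $\kappa=1-\Prob[D=\zero|Z=1]-\Prob[D=\one|Z=0]$. This is the share of individuals who are neither always untreated nor always fully treated. A set $U\subseteq\cD$ is increasing if $a\in U$ and $(a,b)\in\Rpart$ imply $b\in U$. We write $\min U$ for the set of its minimal elements.

\begin{theorem}[Range of the complier share]\label{thm:share}\ \\
Suppose that \eqref{eq:E} holds and that no $S_d$ is empty.
\begin{enumerate}
\item For $\cR=\Rend$, the set $\Pi$ consists of the $\pi$ with $\lo\pi\leq\pi\leq\hi\pi$, where
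\begin{align*}
\lo\pi&=\max\Big\{\kappa-\sum_{d\in\cI}\hi s_d,\ \max_{d\in\cI}\big(p^0_d+p^1_d-2\hi s_d\big)\Big\},\\
\hi\pi&=\min\Big\{\kappa-\sum_{d\in\cI}\lo s_d,\ \min_{d\in\cI}\Big(2\kappa-p^0_d-p^1_d-2\sum_{e\in\cI\setminus\{d\}}\lo s_e\Big)\Big\}.
\end{align*}
\item For $\cR=\Rdose$, let $c_k=\Prob[|D|\geq k\mid Z=0]-\Prob[|D|>k\mid Z=1]$. Then $\Pi\neq\emptyset$ if and only if $c_k\leq\sum_{|d|=k}\hi s_d$ for $k=1,\dots,T-1$. In that case
\[
\lo\pi=\kappa-\sum_{d\in\cI}\hi s_d,\qquad
\hi\pi=\kappa-\sum_{k=1}^{T-1}\max\Big\{c_k,\sum_{|d|=k}\lo s_d\Big\}.
\]
\item For $\cR=\Rpart$, we have $\Pi\neq\emptyset$ if and only if
\[
\sum_{d\in\min U}(p^1_d-\hi s_d)\leq\Delta\E[\Ind[D\in U]|Z]\quad\text{for every increasing }U.
\]
In that case $\lo\pi=\kappa-\sum_{d\in\cI}\hi s_d$.
\item For any $\cR\subseteq\Rend$ with $\Pi\neq\emptyset$,
\[
\hi\pi=\min_{\phi_0,\phi_1}\Big\{\E[\phi_1(D)|Z=1]-\E[\phi_0(D)|Z=0]+\sum_{d\in\cD}\max_{s\in S_d}\big(\phi_0(d)-\phi_1(d)\big)s\Big\},
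\]
where $\phi_0$ and $\phi_1$ range over the integer-valued functions on $\cD$ with $\phi_1(b)-\phi_0(a)\geq1$ for all $(a,b)\in\cR$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:share} contains the proof.

Part 1 gives closed-form sharp bounds for any $T$ under the weakest form of Assumption~\ref{ass:moves}. Part 2 also covers monotonicity in each part if $T=2$, if adoption is irreversible, or if dropout is irreversible, because then $\Rpart=\Rdose$. With totally ordered histories and $\lo s_d=0$, it reduces to the smallest stayer shares found by \citet{kr}.

Part 4 explains the role of different definitions of the treatment variable. With $\phi_0=\phi_1=\phi$, the objective is the first stage $\Delta\E[\phi(D)|Z]$ of a treatment variable that increases by at least one with every permitted move. If $\rho\geq0$, the IV estimand for any such variable is a lower bound on the LAFTE. Allowing the definition to differ between the two instrument groups makes the best of these bounds sharp.

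In the setting of \eqref{eq:old}, dropping double exclusion changes one denominator.

\begin{corollary}[Two treatment parts]\label{cor:two}\ \\
Let $\cD=\{0,1\}^2$, $\cR=\Rpart$, $\ell=0$, $u=\mu$, $Y\geq0$, and $\rho\geq0$. Under Assumptions~\ref{ass:iv}--\ref{ass:moves}, the sharp bounds are
\[
\frac{\Delta\E[Y|Z]}{\hi\pi}\leq\theta\leq\frac{\Delta\E[D_\land Y|Z]}{\Delta\E[D_\land|Z]}+\frac{\Delta\E[(1-D_1)(1-D_2)Y|Z]}{\hi\pi},
\]
with $\hi\pi=\min\{\Delta\E[D_1+D_2|Z],\ \kappa-\lo s_{10}-\lo s_{01}\}$.
\end{corollary}
This follows from Theorem~\ref{thm:main} and part 2 of Theorem~\ref{thm:share}, since $\kappa-c_1=\Delta\E[D_\lor+D_\land|Z]=\Delta\E[D_1+D_2|Z]$.

Corollary 4 of \citet{no} uses the first term of this minimum to bound $\rho/\pi$, which they interpret as an average over different treatment effects. That term alone is not sharp. If nobody enrolls when $Z=0$, for instance, then $\hi\pi=\Delta\E[D_\lor|Z]$, which can be half as large.

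\subsection{Testing double exclusion}

\citet{no} give two sign conditions that are necessary for double exclusion. The next result gives everything that the restriction adds to the testable content of the model.

\begin{proposition}[Testable content double exclusion]\label{prop:test}\ \\
Under Assumptions~\ref{ass:iv}--\ref{ass:moves} with $\cR=\Rpart$, the share of individuals who violate double exclusion has identified set $[\lo\pi-\Delta\E[D_1|Z],\ \hi\pi-\Delta\E[D_1|Z]]$. This set contains zero if and only if, for every $d\in\cI$,
\begin{align*}
P^0_d\leq P^1_d\quad&\text{and}\quad\Delta\E[(Y-u)\Ind[D=d]|Z]\leq0&&\text{if }d_1=1,\\
P^1_d\leq P^0_d\quad&\text{and}\quad\Delta\E[(Y-\ell)\Ind[D=d]|Z]\leq0&&\text{if }d_1=0.
\end{align*}
\end{proposition}
Appendix~\ref{app:test} contains the proof. The inequalities between measures are those of \citet{kitagawa} with treatment $D_1$ and outcome $(D_2,\dots,D_T,Y)$. Passing all of these conditions offers only limited protection.

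\begin{proposition}[Undetectable violations]\label{prop:cost}\ \\
Let Assumptions~\ref{ass:iv}--\ref{ass:moves} hold with $\cD=\{0,1\}^T$, $\cY=\mathbb{R}$, $\cR=\Rpart$, $\ell=0$, and $u=\mu$.
\begin{enumerate}
\item If the conditions in Proposition~\ref{prop:test} hold and $\rho\geq0$, then $\theta\geq\rho/(T\Delta\E[D_1|Z])$.
\item For every $c\geq0$, there is a distribution of the data that is compatible with the absence of movers, for which both bounds in \eqref{eq:old} equal one, and for which the identified set of $\theta$ is $[1/T,\ 1+c(1-1/T)]$.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:cost} contains the proof. Hence \eqref{eq:old} can suggest point identification while the LAFTE is $T$ times smaller or arbitrarily larger.

\subsection{Identification under weaker assumptions}

First, Assumption~\ref{ass:out} can be replaced by a bounded response. The following result extends Corollary 3 of \citet{no}.

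\begin{corollary}[Bounded response]\label{cor:bounded}\ \\
Let $\cY$ have a minimum $y_{\min}$ and a maximum $y_{\max}$, and compute $\hi\pi$ with $S_d=[0,w_d]$ for $d\in\cI$. Under Assumptions~\ref{ass:iv} and \ref{ass:moves}, the sharp bounds are
\[
y_{\min}-y_{\max}-\frac{\gamma(y_{\max},y_{\min})}{\hi\pi}\leq\theta\leq y_{\max}-y_{\min}-\frac{\gamma(y_{\min},y_{\max})}{\hi\pi}.
\]
\end{corollary}
Appendix~\ref{app:bounded} contains the proof.

Second, endpoint monotonicity can be dropped. Lemma~\ref{lem:valid} still applies, but its bounds need not be attained, because compliers who leave full treatment reveal $Y(\one)$ when $Z=0$. Let $\cR$ now be any set of pairs with $a\neq b$, possibly all of them. Assumption~\ref{ass:out} states that the mean potential outcomes of type $(a,b)$ lie in
\[
M_{ab}=\{v\in\mathbb{R}^{\cD}:\ v_\one\geq v_b,\ \ v_a\geq v_\zero,\ \ v_\one\leq u\text{ if }b\neq\one,\ \ v_\zero\geq\ell\text{ if }a\neq\zero\}.
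\]
Call $(\alpha,\beta,\psi_0,\psi_1)$ admissible if $\alpha$ and $\beta$ are real, each $\psi_z(d,\cdot)$ is a maximum of $|\cD|-1$ affine functions, and
\[
\psi_0(a,v_a)+\psi_1(b,v_b)\geq\alpha+\beta(v_\one-v_\zero)\qquad\text{for all }(a,b)\in\cR\text{ and }v\in M_{ab}.
\]

\begin{theorem}[Identified set without monotonicity]\label{thm:nomon}\ \\
Under Assumptions~\ref{ass:iv} and \ref{ass:out}, with complier types in an arbitrary $\cR$, a pair $(\pi,\theta)$ with $\pi>0$ is in the identified set if and only if
\begin{align}\label{eq:dual}
\alpha\pi+\beta\pi\theta\leq\sum_{z=0}^1\E[\psi_z(D,Y)|Z=z]+\sum_{d\in\cD}\int\max\{0,-\psi_0(d,y)-\psi_1(d,y)\}\,d\omega_d(y)
\end{align}
for every admissible $(\alpha,\beta,\psi_0,\psi_1)$.
\end{theorem}
Appendix~\ref{app:nomon} contains the proof, which is a separation argument in the tradition of \citet{strassen} and \citet{bmm}. The result is exact but not in closed form. The inequalities are indexed by a finite-dimensional parameter even if $Y$ is continuous.

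\section{Empirical applications}\label{sec:emp}

This section revisits the four applications in \citet{no}. We use only their reported estimates and, as they do, read the covariate-adjusted coefficients as estimates of the population moments. Since $\kappa$ and $\lo s_d$ are not reported, we use $\pi\leq\Delta\E[D_1+D_2|Z]$, which holds under $\Rpart$. The figures below therefore estimate valid bounds that may be wider than the sharp ones.

\begin{table}[t]
\centering\small
\caption{Estimated lower bounds on the LAFTE}\label{tab:emp}
\begin{tabular}{lcc}
\toprule\toprule
 & With double exclusion & Without double exclusion\\
\midrule
Oregon health insurance & 0.081 (0.024) & 0.056 (0.016)\\
LinkedIn training & 0.176 (0.066) & 0.098 (0.039)\\
Elite university & 0.532 (0.233) & 0.466 (0.215)\\
Village-based schools & restriction rejected & 0.679 (0.090)\\
\bottomrule\bottomrule
\end{tabular}

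\smallskip
\parbox{0.9\textwidth}{\footnotesize Notes: the entries are the IV estimates for $D_1$ and $D_1+D_2$ reported by \citet{no}, with standard errors in parentheses.}
\end{table}

Table~\ref{tab:emp} shows that all four lower bounds without double exclusion are significantly positive at the 5\% level. The only outcome assumption they need is MTR. In the village-based schools experiment, where \eqref{eq:old} is unavailable, the estimate implies that enrollment in both periods raises the test scores of compliers by at least 0.679 standard deviations.

For the Oregon experiment we can also approximate the upper bound. In the leading case,
\[
\rho=\mu\,\Delta\E[D_\land|Z]-\gamma+\Delta\E[(D_\lor-D_2)Y|Z]-\Delta\E[(D_\land-D_2)Y|Z].
\]
The reported estimates turn this into $0.081\times0.253=0.176\mu-\gamma+0.032-0.029$, and the reported upper bound gives $0.224=\mu-\gamma/0.253$. Hence $\mu\approx0.51$ and $\gamma\approx0.072$. With $\Delta\E[D_1+D_2|Z]$ estimated at $0.369$, two years of Medicaid raise the probability of an emergency department visit by between roughly $0.06$ and $0.31$. Under double exclusion the range is $0.08$ to $0.22$.

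\section{Conclusion}\label{sec:concl}

An instrument can be informative about the effect of a complete program even when individuals respond to it late. Double exclusion fixes the complier share, and without it the data and the outcome assumptions confine this share to an interval. We determine this interval and the resulting sharp bounds on the LAFTE for any number of parts, and characterize the identified set when monotonicity fails.

Our results concern identification. We do not develop inference for the sharp bounds, which involve minima and the overlap of outcome distributions, and we do not use covariates to narrow the range of the complier share.

\appendix

\section{Proof Lemma~\ref{lem:valid}}\label{app:valid}

Assumption~\ref{ass:iv} gives $\rho=\E[(Y(D(1))-Y(D(0)))\Ind_C]$, so
\begin{align}\label{eq:id1}
\pi\theta=\rho+\E[(Y(\one)-Y(D(1)))\Ind_C]+\E[(Y(D(0))-Y(\zero))\Ind_C].
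\end{align}
Conditioning on the type, MTR makes both expectations nonnegative. This proves the lower bound.

Let $D_\land(z)$ and $D_\lor(z)$ be the indicators computed from $D(z)$, and define
\[
W_1=\Ind_C-D_\land(1)+D_\land(0),\qquad W_0=\Ind_C-D_\lor(1)+D_\lor(0).
\]
Both are nonnegative functions of the type. The weight $W_1$ is positive only for compliers with $b\neq\one$, and $W_0$ only for compliers with $a\neq\zero$. By Assumption~\ref{ass:iv},
\[
\gamma=\E[(u-Y(\one))(\Ind_C-W_1)]+\E[(Y(\zero)-\ell)(\Ind_C-W_0)].
\]
Hence, for all real $\ell$ and $u$,
\begin{align}\label{eq:id2}
\pi\theta=(u-\ell)\pi-\gamma(\ell,u)-\E[(u-Y(\one))W_1]-\E[(Y(\zero)-\ell)W_0].
\end{align}
The ceiling and the floor make both expectations nonnegative. This proves the upper bound.

By relevance, $\mu^*=\E[Y(\one)|C,D(1)=\one]$ is well defined. Averaging \eqref{eq:mts} over $a'$ shows that MTS implies the ceiling $\mu^*$. Moreover,
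\begin{align*}
(\mu^*-\mu)\Delta\E[D_\land|Z]&=\E[(\mu^*-Y(\one))\Ind_CD_\land(1)]-\E[(\mu^*-Y(\one))\Ind_CD_\land(0)].
\end{align*}
The first expectation is zero. The second is nonnegative, because a complier with $a=\one$ has $b\neq\one$. So $\mu^*\leq\mu$, and the ceiling $\mu$ holds. \qed

\section{Proof Theorem~\ref{thm:main}}\label{app:main}

We use two facts. First, the means of the integrable distributions on $\cY$ are exactly the points of its convex hull. Second, for $0\leq s\leq w_d$,
\begin{align}\label{eq:trim}
\Big\{\int y\,d\sigma:\ 0\leq\sigma\leq\omega_d,\ \sigma(\mathbb{R})=s\Big\}=[L_d(s),H_d(s)].
\end{align}
To verify \eqref{eq:trim}, note that $\omega_d$ is the image under $Q_d$ of Lebesgue measure on $(0,w_d)$. This settles $s=0$ and $s=w_d$. Otherwise, let $h\in[0,1]$ be the density of $\sigma$ with respect to $\omega_d$. Integrating
\[
(Q_d(v)-Q_d(s))\big(h(Q_d(v))-\Ind[v\leq s]\big)\geq0
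\]
over $(0,w_d)$ gives $\int y\,d\sigma\geq L_d(s)$. Applying this to $\omega_d-\sigma$ gives $\int y\,d\sigma\leq H_d(s)$. The images of Lebesgue measure on $(0,s)$ and $(w_d-s,w_d)$ attain the two ends, and their mixtures attain the values in between.

\paragraph{Necessity.} Take a model that satisfies the assumptions. Let $x_{ab}$ be the share of complier type $(a,b)$, and let
\[
\sigma_d(B)=\Prob[D(0)=D(1)=d,\ Y(d)\in B],
\]
with mass $s_d$ and first moment $t_d$. By Assumption~\ref{ass:iv},
\begin{align}\label{eq:res}
(P^z_d-\sigma_d)(B)=\Prob[C,\ D(z)=d,\ Y(d)\in B].
\end{align}
This gives the equalities in \eqref{eq:flow} and $\sigma_d\leq\omega_d$. No complier has $b=\zero$ or $a=\one$, so $\sigma_\zero=P^1_\zero$ and $\sigma_\one=P^0_\one$. Hence \eqref{eq:E} holds, $s_\zero\in S_\zero$, and $s_\one\in S_\one$.

Let $d\in\cI$. For complier types with positive probability, Assumption~\ref{ass:out} gives $\E[Y(d)|a,d]\leq\E[Y(\one)|a,d]\leq u$ and $\E[Y(d)|d,b]\geq\E[Y(\zero)|d,b]\geq\ell$. Summing over types in \eqref{eq:res},
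\begin{align}\label{eq:t}
m^1_d-t_d\leq u(p^1_d-s_d),\qquad m^0_d-t_d\geq\ell(p^0_d-s_d).
\end{align}
By \eqref{eq:trim} and \eqref{eq:t}, $t_d$ lies between the maximum and the minimum in \eqref{eq:S}. So $s_d\in S_d$ and $\pi\in\Pi$. Lemma~\ref{lem:valid} gives \eqref{eq:valid}.

\paragraph{Sufficiency.} Let \eqref{eq:E} hold and let $(x,s)$ solve \eqref{eq:flow} with $\sum x_{ab}=\pi$. The second equality at $d=\one$ gives $\pi\geq p^1_\one-p^0_\one>0$. For $d\in\cI$, choose $t_d$ between the maximum and the minimum in \eqref{eq:S} at $s_d$. By \eqref{eq:trim}, some $\sigma_d\leq\omega_d$ has mass $s_d$ and first moment $t_d$, and \eqref{eq:t} holds. Set $\sigma_\zero=P^1_\zero$ and $\sigma_\one=P^0_\one$.

All measures $P^z_d-\sigma_d$ are nonnegative. When $p^z_d>s_d$, define the distribution $F^z_d=(P^z_d-\sigma_d)/(p^z_d-s_d)$ and let $\nu^z_d$ be its mean. For $d\in\cI$, \eqref{eq:t} gives $\nu^1_d\leq u$ and $\nu^0_d\geq\ell$ whenever these means are defined.

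Fix $\lambda\in[0,1]$. Give type $(d,d)$ probability $s_d$ and type $(a,b)\in\cR$ probability $x_{ab}$. These probabilities sum to one. For type $(d,d)$, draw $Y(d)$ from $\sigma_d/s_d$. For type $(a,b)\in\cR$, draw independently
\begin{enumerate}
\item $Y(a)$ from $F^0_a$ and $Y(b)$ from $F^1_b$;
\item if $b\neq\one$, $Y(\one)$ from a distribution on $\cY$ with mean $(1-\lambda)\nu^1_b+\lambda u$;
\item if $a\neq\zero$, $Y(\zero)$ from a distribution on $\cY$ with mean $(1-\lambda)\nu^0_a+\lambda\ell$.
\end{enumerate}
No potential outcome is defined twice, since $a\neq b$, $a\neq\one$, and $b\neq\zero$. Set all remaining potential outcomes to a fixed element of $\cY$, and draw $Z$ independently with its observed distribution.

Given $Z=z$, the outcome measure at history $d$ is $\sigma_d+(P^z_d-\sigma_d)=P^z_d$ by \eqref{eq:flow}. So the construction generates the data and satisfies Assumptions~\ref{ass:iv} and \ref{ass:moves}. In step 2 we have $b\in\cI$ and a mean in $[\nu^1_b,u]$. In step 3 we have $a\in\cI$ and a mean in $[\ell,\nu^0_a]$. So Assumption~\ref{ass:out} holds.

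At $\lambda=0$ both expectations in \eqref{eq:id1} vanish, and at $\lambda=1$ both expectations in \eqref{eq:id2} vanish. Since $\theta$ is affine in $\lambda$,
\[
\theta=(1-\lambda)\frac{\rho}{\pi}+\lambda\Big(u-\ell-\frac{\gamma}{\pi}\Big).
\]
Thus the interval \eqref{eq:valid} is nonempty for every $\pi\in\Pi$, and each of its points is attained. The identified set of $\theta$ is a continuous image of $\Pi\times[0,1]$, and hence a compact interval. Both ends of \eqref{eq:valid} are monotone in $\pi$, which gives \eqref{eq:main}.

Finally, let $u=\mu$. By Lemma~\ref{lem:valid}, necessity also holds under MTS. In the construction, every complier type $(a',\one)$ has $\E[Y(\one)|a',\one]=\nu^1_\one=\mu$, and every other complier type has $\E[Y(\one)|a,b]\leq\mu$. So the construction satisfies MTS. \qed

\section{Proof Theorem~\ref{thm:share}}\label{app:share}

Fix $s_d\in S_d$ for all $d$. The departures $o_d=p^0_d-s_d$ and arrivals $i_d=p^1_d-s_d$ are nonnegative, $o_\one=i_\zero=0$, and both sum to
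\begin{align}\label{eq:pi}
\pi=\kappa-\sum_{d\in\cI}s_d.
\end{align}
For $A\subseteq\cD$, let $N(A)=\{b:(a,b)\in\cR\text{ for some }a\in A\}$. By the supply-demand theorem of \citet{gale}, a nonnegative $x$ supported on $\cR$ with row sums $o$ and column sums $i$ exists if and only if
\begin{align}\label{eq:hall}
\sum_{a\in A}o_a\leq\sum_{b\in N(A)}i_b\qquad\text{for all }A\subseteq\cD.
\end{align}

\paragraph{Part 1.} Removing $\one$ from $A$ changes neither side of \eqref{eq:hall}. If $A$ contains $\zero$ or two partial histories, then $N(A)=\cD\setminus\{\zero\}$ and \eqref{eq:hall} holds. Only the sets $A=\{d\}$ with $d\in\cI$ remain, and they require $o_d\leq\pi-i_d$. With $g_d=p^0_d+p^1_d$, this reads $s_d\geq(g_d-\pi)/2$.

A number $\pi$ is therefore in $\Pi$ if and only if there are $s_d$ with $\max\{\lo s_d,(g_d-\pi)/2\}\leq s_d\leq\hi s_d$ that satisfy \eqref{eq:pi}. This is equivalent to
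\[
\pi\geq\max_{d\in\cI}(g_d-2\hi s_d),\qquad \pi\geq\kappa-\sum_{d\in\cI}\hi s_d,\qquad\sum_{d\in\cI}\max\Big\{\lo s_d,\frac{g_d-\pi}{2}\Big\}\leq\kappa-\pi.
\]
The first two conditions state that $\pi\geq\lo\pi$. The third holds if and only if
\[
\sum_{d\in J}\frac{g_d-\pi}{2}+\sum_{d\in\cI\setminus J}\lo s_d\leq\kappa-\pi\qquad\text{for all }J\subseteq\cI.
\]
The sets with at most one element give $\pi\leq\hi\pi$. The other sets add nothing. Indeed, \eqref{eq:E} gives $\sum_{d\in\cI}p^z_d\leq\kappa$ for both $z$, and $\lo s_d\leq\hi s_d\leq g_d/2$. So the second condition implies $\pi\geq0$, and for $|J|\geq2$ the left side is at most $\kappa-|J|\pi/2\leq\kappa-\pi$.

\paragraph{Part 2.} For nonempty $A$ we have $N(A)=\{b:|b|>\min_{a\in A}|a|\}$. So \eqref{eq:hall} is equivalent to $\sum_{|a|\geq k}o_a\leq\sum_{|b|>k}i_b$ for $k=0,\dots,T$. The cases $k=0$ and $k=T$ hold because $i_\zero=o_\one=0$. In the other cases, the shares $s_d$ with $|d|>k$ cancel, which leaves $\sum_{|d|=k}s_d\geq c_k$. These conditions involve disjoint groups of variables. They can be met if and only if $c_k\leq\sum_{|d|=k}\hi s_d$ for each $k$. The sum $\sum_{|d|=k}s_d$ then ranges from $\max\{c_k,\sum_{|d|=k}\lo s_d\}$ to $\sum_{|d|=k}\hi s_d$, and \eqref{eq:pi} gives the result.

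\paragraph{Part 3.} If $U$ is the smallest increasing set containing $A$, then $N(A)=N(U)=U\setminus\min U$. So it suffices to check \eqref{eq:hall} for increasing sets, where it becomes
\[
\sum_{d\in\min U}(p^1_d-s_d)\leq\sum_{d\in U}(p^1_d-p^0_d).
\]
These inequalities are preserved when any $s_d$ increases. They have a solution if and only if $s=\hi s$ is one, and that solution minimizes \eqref{eq:pi}.

\paragraph{Part 4.} Maximizing $\sum x_{ab}$ subject to \eqref{eq:flow} is a feasible and bounded linear program. Its dual minimizes
\[
\sum_{d\in\cD}\big(\phi_1(d)p^1_d-\phi_0(d)p^0_d+\xi_d\hi s_d-\zeta_d\lo s_d\big)
\]
subject to $\phi_1(b)-\phi_0(a)\geq1$ on $\cR$, $\xi_d-\zeta_d=\phi_0(d)-\phi_1(d)$, and $\xi_d,\zeta_d\geq0$. Minimizing over $\xi$ and $\zeta$ gives the stated objective.

The equalities in \eqref{eq:flow} have the incidence matrix of a bipartite graph, which is totally unimodular. Adding unit rows, repeating rows, changing signs, and transposing preserve this property. So the dual has a totally unimodular constraint matrix and an integer right-hand side. Every nonempty face of such a polyhedron contains an integer point \citep[Theorem 19.1]{schrijver}. In particular, the optimal face does. \qed

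\section{Proof Proposition~\ref{prop:test}}\label{app:test}

Under $\Rpart$, the compliers with $a_1=0$ and $b_1=1$ have share $\Delta\E[D_1|Z]$. All other compliers violate double exclusion. Their share is $\pi-\Delta\E[D_1|Z]$, so the first claim follows from Theorem~\ref{thm:main}.

Since $\Delta\E[D_1|Z]=1-\Prob[D_1=0|Z=1]-\Prob[D_1=1|Z=0]$, part 3 of Theorem~\ref{thm:share} gives
\[
\lo\pi-\Delta\E[D_1|Z]=\sum_{d\in\cI:\,d_1=1}(p^0_d-\hi s_d)+\sum_{d\in\cI:\,d_1=0}(p^1_d-\hi s_d).
\]
Each term is nonnegative. A term in the first sum vanishes if and only if $p^0_d\in S_d$. This requires $w_d=p^0_d$, which is equivalent to $P^0_d\leq P^1_d$. Then $L_d(p^0_d)=H_d(p^0_d)=m^0_d$, and \eqref{eq:S} reduces to $m^1_d-m^0_d\leq u(p^1_d-p^0_d)$. In the same way, $p^1_d\in S_d$ if and only if $P^1_d\leq P^0_d$ and $m^1_d-m^0_d\leq\ell(p^1_d-p^0_d)$. \qed

\section{Proof Proposition~\ref{prop:cost}}\label{app:cost}

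For part 1, each complier adds at least one part, so $\pi\leq\sum_t\Delta\E[D_t|Z]$. By Proposition~\ref{prop:test}, some model for the same data has complier share $\Delta\E[D_1|Z]$. No first stage exceeds the complier share of any model, so $\Delta\E[D_t|Z]\leq\Delta\E[D_1|Z]$ for all $t$. Hence $\pi\leq T\Delta\E[D_1|Z]$, and Lemma~\ref{lem:valid} gives the claim.

For part 2, let $d^k$ be the history with enrollment in the first $k$ parts only. Let $D$ be uniform on $d^0,\dots,d^{T-1}$ if $Z=0$, and uniform on $d^1,\dots,d^T$ if $Z=1$. Let $Y=c+|D|/T$. Then
\[
\rho=\Delta\E[D_1|Z]=\Delta\E[D_\land|Z]=\frac1T,\qquad\mu=c+1,\qquad\gamma=\frac cT,
\]
so both bounds in \eqref{eq:old} equal one. Condition \eqref{eq:E} holds. Since $0\leq Y\leq\mu$, we have $S_{d^k}=[0,1/T]$ for $0<k<T$, and $S_d=\{0\}$ for all other histories.

One solution of \eqref{eq:flow} has $x_{\zero\one}=1/T$ and $s_{d^k}=1/T$ for $0<k<T$. By Appendix~\ref{app:main}, it yields a model without movers and with $\pi=1/T$. Another has no stayers and $x_{d^{k-1}d^k}=1/T$ for $k=1,\dots,T$, so that $\pi=1$. Every solution has $\Delta\E[D_\land|Z]\leq\pi\leq1$. Hence $\Pi=[1/T,1]$, and \eqref{eq:main} gives the identified set $[1/T,\ c+1-c/T]$. \qed

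\section{Proof Corollary~\ref{cor:bounded}}\label{app:bounded}

With $(\ell,u)=(y_{\min},y_{\max})$, the inequalities \eqref{eq:t} hold for every $\sigma_d\leq\omega_d$. So $S_d=[0,w_d]$, and the necessity argument in Appendix~\ref{app:main} gives \eqref{eq:E} and $\pi\in\Pi$ without Assumption~\ref{ass:out}.

The two expectations in \eqref{eq:id2} are nonnegative at $(\ell,u)=(y_{\min},y_{\max})$ and nonpositive at $(\ell,u)=(y_{\max},y_{\min})$. This gives the stated bounds with $\pi$ in place of $\hi\pi$. Since
\[
\gamma(\ell,u)=\int(u-y)\,d(P^1_\one-P^0_\one)+\int(y-\ell)\,d(P^0_\zero-P^1_\zero),
\]
\eqref{eq:E} implies $\gamma(y_{\min},y_{\max})\geq0\geq\gamma(y_{\max},y_{\min})$. The bounds are therefore widest at $\hi\pi$.

For sharpness, apply the construction in Appendix~\ref{app:main} at $\hi\pi$. Use the mean $(1-\lambda)y_{\min}+\lambda y_{\max}$ in step 2 and the mean $(1-\lambda)y_{\max}+\lambda y_{\min}$ in step 3. By \eqref{eq:id2}, $\theta$ moves continuously from the lower to the upper bound as $\lambda$ goes from zero to one. \qed

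\section{Proof Theorem~\ref{thm:nomon}}\label{app:nomon}

\paragraph{Necessity.} Take a model that satisfies the assumptions, and define $x_{ab}$ and $\sigma_d\leq\omega_d$ as in Appendix~\ref{app:main}. By Assumption~\ref{ass:iv},
\begin{align*}
\sum_z\E[\psi_z(D,Y)|Z=z]={}&\sum_{(a,b)\in\cR}x_{ab}\,\E[\psi_0(a,Y(a))+\psi_1(b,Y(b))|a,b]\\
&+\sum_d\int(\psi_0(d,y)+\psi_1(d,y))\,d\sigma_d(y).
\end{align*}
By Jensen's inequality and admissibility, the first sum on the right is at least $\alpha\pi+\beta\pi\theta$. The second is at least minus the last sum in \eqref{eq:dual}.

\paragraph{Sufficiency.} Let $(\pi,\theta)$ satisfy \eqref{eq:dual} for all admissible choices. A split is a family of nonnegative measures $\sigma_d$, $\eta^0_{ab}$, and $\eta^1_{ab}$, over all $d$ and all $a\neq b$, with
\[
\sigma_d+\sum_{b\neq d}\eta^0_{db}=P^0_d,\qquad\sigma_d+\sum_{a\neq d}\eta^1_{ad}=P^1_d.
\]
Its summary is the vector that lists the mass and first moment of every $\eta^z_{ab}$, followed by the fixed numbers $(\pi,\pi\theta)$. The set $K$ of summaries is nonempty and convex. It is also compact. Indeed, the densities of a split with respect to $\sum_{z,d}P^z_d$ lie in $[0,1]$ and satisfy linear equations, so they form a weak-$*$ compact set in a finite product of $L^\infty$ spaces. The summary is weak-$*$ continuous because $Y$ is integrable.

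For $(a,b)\in\cR$, consider the pairs $(x_{ab},V^{ab})\in[0,\infty)\times\mathbb{R}^\cD$ for which $V^{ab}$ satisfies the inequalities defining $M_{ab}$, with $\ell x_{ab}$ and $ux_{ab}$ in place of $\ell$ and $u$. For the other pairs $a\neq b$, set $(x_{ab},V^{ab})=0$. Map each such family to the vector with $(x_{ab},V^{ab}_a)$ in the positions of $\eta^0_{ab}$, with $(x_{ab},V^{ab}_b)$ in the positions of $\eta^1_{ab}$, and with last entries $\sum x_{ab}$ and $\sum(V^{ab}_\one-V^{ab}_\zero)$. The image $G$ is a linear image of a polyhedral cone, and hence a closed convex cone.

Suppose that $K$ and $G$ are disjoint. Then some linear functional is nonnegative on $G$ and negative on $K$. Write its value at a summary as
\[
\sum_{z}\sum_{a\neq b}\int h^z_{ab}\,d\eta^z_{ab}-\alpha\pi-\beta\pi\theta,
\]
where the affine function $h^z_{ab}$ has the coefficients of the mass and the first moment of $\eta^z_{ab}$ as its intercept and slope. Define $\psi_0(a,\cdot)=\max_{b\neq a}h^0_{ab}$ and $\psi_1(b,\cdot)=\max_{a\neq b}h^1_{ab}$. For $(a,b)\in\cR$ and $v\in M_{ab}$, evaluate the functional at the point of $G$ whose only nonzero pair is $(x_{ab},V^{ab})=(1,v)$. This gives $h^0_{ab}(v_a)+h^1_{ab}(v_b)\geq\alpha+\beta(v_\one-v_\zero)$, so $(\alpha,\beta,\psi_0,\psi_1)$ is admissible.

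Now let $\sigma_d$ be the restriction of $\omega_d$ to $\{y:\psi_0(d,y)+\psi_1(d,y)<0\}$. At each $y$, assign the remainder $P^z_d-\sigma_d$ to the first move, in a fixed order, that attains the maximum in $\psi_z(d,y)$. For this split, $\sum\int h^z_{ab}\,d\eta^z_{ab}$ equals the right side of \eqref{eq:dual}. Since the functional is negative on $K$, \eqref{eq:dual} fails, which is a contradiction.

Hence some split and some family $(x_{ab},V^{ab})$ give the same vector. If $x_{ab}=0$, then $\eta^0_{ab}=\eta^1_{ab}=0$ and $V^{ab}_a=V^{ab}_b=0$, and the constraints force $V^{ab}_\one=V^{ab}_\zero=0$. If $x_{ab}>0$, then $v=V^{ab}/x_{ab}$ is in $M_{ab}$, and $v_a$ and $v_b$ are the means of $\eta^0_{ab}/x_{ab}$ and $\eta^1_{ab}/x_{ab}$. The entry $v_\one$ equals $v_b$ or lies in $[v_b,u]$, and $v_\zero$ equals $v_a$ or lies in $[\ell,v_a]$. So both are in the convex hull of $\cY$.

Give type $(a,b)$ probability $x_{ab}$, and draw $Y(a)$ from $\eta^0_{ab}/x_{ab}$ and $Y(b)$ from $\eta^1_{ab}/x_{ab}$. Draw whichever of $Y(\zero)$ and $Y(\one)$ is not yet defined from a distribution on $\cY$ with mean $v_\zero$ or $v_\one$, respectively. Define the stayers from $\sigma_d$, and define the remaining potential outcomes and $Z$ as in Appendix~\ref{app:main}. This model generates the data, satisfies Assumptions~\ref{ass:iv} and \ref{ass:out}, and uses only moves in $\cR$. Its complier share is $\pi$ and its LAFTE is $\theta$. \qed

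\end{document}
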